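\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\tod}{\xrightarrow{\mathcal D}}
\newcommand{\topr}{\xrightarrow{\mathcal P}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf NECESSARY AND SUFFICIENT CONDITIONS FOR ASYMPTOTIC NORMALITY IN HYBRID QUANTILE AND EXPECTILE REGRESSION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid of quantile and expectile regression (HQER) minimizes a convex combination of the check loss and the asymmetric squared loss. Atanane, Mkhadri and Oualkacha derived its asymptotic normality from three hypotheses: fourth moments, a bounded continuous conditional density, and identically distributed errors. We replace them by an exact criterion. Assuming only that the covariates have a finite nonsingular second moment matrix, we prove that a normal limit, at any rate, forces the truncated second moment of the score to vary slowly and the population loss to be asymptotically quadratic. These two conditions are also sufficient as soon as a weak form of any one of the three hypotheses is kept. The criterion is therefore exact in the linear model with an arbitrary error law, and for every joint law in pure quantile or expectile regression. We give a studentization without tuning parameters that is valid throughout this normal domain. When the score has finite variance and the error has no atom at zero, we also characterize convergence to every other limit law.
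\end{abstract}

\section{Introduction}

Quantile regression (QR), due to Koenker and Bassett (1978), and expectile regression (ER), due to Newey and Powell (1987), describe a conditional distribution through asymmetric losses. Their limit theories depend on different features of the errors. QR ignores the tails but is sensitive to the error law near the fitted hyperplane, whereas ER needs no density but is sensitive to the tails. Atanane et al.\ (2025) mixed the two losses with a weight $\gamma$ and called the method HQER. Their main result, Theorem 4, states that the estimator is asymptotically normal at rate $\sqrt n$. It assumes fourth moments, a bounded, continuous and positive conditional density, and identically distributed errors.

Weaker sufficient conditions follow from the theory of convex $M$-estimation of Haberman (1989), Niemiro (1992) and Hjort and Pollard (2011). It is essentially enough that the score have finite variance and that the population loss have a nonsingular second derivative at its minimum. Under stronger assumptions there are refinements, such as the growing dimension theory of He and Shao (2000) and the nearly root-$n$ approximation of Portnoy (2012). Atanane et al.\ (2026) obtain error bounds for a smoothed and penalized HQER under a Lipschitz density and a finite error variance. In the other direction, Knight (1998) found non-normal limits for $L_1$ regression when the error law is irregular at the median, and Holzmann and Klar (2016) found stable limits for sample expectiles under heavy tails.

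The converse results that we know treat one source of irregularity at a time. For sums, the L\'evy--Khinchin--Feller theorem describes the normal domain through the truncated second moment (Feller, 1971), and Gin\'e et al.\ (1997) proved the analogue for Student's statistic. For sample quantiles, Smirnov (1952) found all limit laws and their domains of attraction, and Ferger (2025) extended this to one-dimensional convex minimization. In the first group the statistic is built from sums, and in the second the score is known in advance to be asymptotically normal.

Neither simplification is available for HQER. Heavy tails enlarge the fluctuations of the estimator, while a concentration of errors near the hyperplane reduces them. The two effects can cancel, so that the rate $\sqrt n$ survives when the variance is infinite (Section 4). One might expect that a well-chosen irregularity near the hyperplane could also turn a non-normal score into a normal estimator.

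This paper shows that this never happens. With no assumption on the response, asymptotic normality of the estimator forces the score to be asymptotically normal and, separately, the population loss to be asymptotically quadratic. This gives necessary and sufficient conditions for the conclusion of Theorem 4 of Atanane et al.\ (2025), at every rate. The sufficiency part uses the convexity method of Pollard (1991). The main contribution is the necessity part, which to our knowledge is new for HQER already in the location model, and for QR under a general joint law in dimension at least two. Its proof compares different sample sizes through the Kolmogorov--Rogozin inequality, and then identifies the local shape of the loss through the uniqueness theorem of McCann (1995) for monotone transport maps.

Section 2 introduces the loss and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are collected in the Appendix.

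\section{HQER methodology}

\subsection{HQER loss function}

Fix $\tau\in(0,1)$ and $\gamma\in[0,1]$. Put $\Psi_\tau(s)=|\tau-\ind{s<0}|$ and $\tau_*=\min(\tau,1-\tau)$. The HQER loss and its right derivative are
\[
C_\tau^\gamma(s)=\Psi_\tau(s)\{(1-\gamma)|s|+\gamma s^2\},\qquad
\psi(s)=(1-\gamma)(\tau-\ind{s<0})+2\gamma\Psi_\tau(s)s .
\]
QR is the case $\gamma=0$ and ER is the case $\gamma=1$. Note that $|\psi|\ge(1-\gamma)\tau_*$. The remainder
\[
D(s,t)=C_\tau^\gamma(s-t)-C_\tau^\gamma(s)+t\psi(s)
\]
is convex in $t$. It equals $(1-\gamma)D_1+\gamma D_2$, where the remainders $D_1$ of QR and $D_2$ of ER satisfy
\begin{equation}\label{D}
0\le D_1(s,t)\le |t|\,\ind{|s|\le|t|},\qquad \tau_*t^2\le D_2(s,t)\le t^2 .
\end{equation}

\subsection{HQER estimation}

Let $(y_i,x_i)$ be copies of $(Y,X)\in\R\times\R^p$, with $p$ fixed, and let $|\cdot|$ be the Euclidean norm. The HQER estimator $\hat\beta_n$ is any measurable minimizer of $b\mapsto\sum_{i=1}^nC_\tau^\gamma(y_i-x_i^\top b)$.

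We do not assume that a population minimizer exists. Fix an arbitrary $\beta\in\R^p$ and define the error, the score and the local loss by
\[
\varepsilon=Y-X^\top\beta,\qquad \zeta=X\psi(\varepsilon),\qquad \Lambda(u)=\E\,D(\varepsilon,X^\top u).
\]
If $\E|X|^2<\infty$, then $\Lambda$ is finite, convex and nonnegative, with $\Lambda(0)=0$, whatever the law of $Y$. If also $\E\zeta=0$, then $\beta$ minimizes the population loss, and $\Lambda(u)$ is the excess loss at $\beta+u$. We write
\[
S_n=\sum_{i=1}^n\zeta_i,\qquad R_n(u)=\sum_{i=1}^nD(\varepsilon_i,x_i^\top u),\qquad \hat u_n=\hat\beta_n-\beta .
\]
Then $\hat u_n$ minimizes $R_n(u)-u^\top S_n$, that is,
\begin{equation}\label{sub}
R_n(v)\ge R_n(\hat u_n)+(v-\hat u_n)^\top S_n\qquad\text{for all }v\in\R^p .
\end{equation}

\section{Theoretical analysis for HQER}

\subsection{The normal domain of the HQER estimator}

\begin{assumption}\label{A1}
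The pairs $(y_i,x_i)$ are i.i.d., $\E|X|^2<\infty$, and $K=\E(XX^\top)$ is nonsingular.
\end{assumption}

\begin{assumption}\label{A2}
At least one of the following holds:
\begin{enumerate}[label=(\alph*),nosep]
\item $\E|\zeta|^2<\infty$;
\item $\Lambda(u)=O(|u|^2)$ as $u\to0$;
\item $\varepsilon=\mu(X)+\sigma(X)\eta$, where $\eta$ is independent of $X$, $\sigma>0$, and $\E[|X|^2\{\mu(X)^2+\sigma(X)^2\}]<\infty$.
\end{enumerate}
\end{assumption}

\begin{remark}
Each alternative weakens one hypothesis of Atanane et al.\ (2025). Fourth moments imply (a), a bounded conditional density implies (b), and errors independent of the covariates satisfy (c). The law of $\eta$ in (c) is arbitrary. Under Assumption \ref{A1}, (a) is automatic when $\gamma=0$ and (b) is automatic when $\gamma=1$.
\end{remark}

The criterion has two parts. Let $L(t)=\E[|\zeta|^2\ind{|\zeta|\le t}]$. The first part concerns the score:
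\begin{equation}
\E\zeta=0\quad\text{and}\quad L\text{ is slowly varying at infinity.}\tag{S}
\end{equation}
Slow variation includes eventual positivity. Under (S), choose $B_n\to\infty$ with $B_n^2\sim nL(B_n)$, and put
\[
V_n=\E[\zeta\zeta^\top\ind{|\zeta|\le B_n}]/L(B_n),
\]
a matrix of trace one. For a positive definite $\Sigma$, let
\[
J_n=\Sigma^{-1/2}(\Sigma^{1/2}V_n\Sigma^{1/2})^{1/2}\Sigma^{-1/2},
\]
the unique positive semidefinite solution of $J_n\Sigma J_n=V_n$. The second part concerns the loss at a scale $r_n$:
\begin{equation}
\frac{n\Lambda(r_nu)}{r_nB_n}-\frac12u^\top J_nu\longrightarrow0\qquad\text{for every }u\in\R^p.\tag{Q}
\end{equation}

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold. Let $\beta\in\R^p$, let $0<r_n\to0$, and let $\Sigma$ be positive definite.
\begin{enumerate}[label=(\roman*)]
\item If
\begin{equation}\label{normal}
r_n^{-1}(\hat\beta_n-\beta)\tod\N(0,\Sigma),
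\end{equation}
then {\rm(S)} and {\rm(Q)} hold.
\item Conversely, {\rm(S)}, {\rm(Q)} and Assumption \ref{A2} imply \eqref{normal}. The smallest eigenvalue of $J_n$ is then bounded away from zero for large $n$, and
\[
r_n^{-1}(\hat\beta_n-\beta)=J_n^{-1}S_n/B_n+o_p(1).
\]
\end{enumerate}
In particular, under Assumptions \ref{A1} and \ref{A2}, \eqref{normal} is equivalent to {\rm(S)} and {\rm(Q)} together.
\end{theorem}

Under Assumption \ref{A2}, therefore, an asymptotically normal HQER estimator is always asymptotically linear. The next two corollaries make the criterion explicit.

\begin{corollary}\label{C1}
Let Assumption \ref{A1} and either Assumption \ref{A2}(a) or \ref{A2}(b) hold. Then $\sqrt n(\hat\beta_n-\beta)\tod\N(0,\Sigma)$ for some positive definite $\Sigma$ if and only if $\E\zeta=0$, the matrix $\tilde K=\E(\zeta\zeta^\top)$ is finite and nonsingular, and
\begin{equation}\label{quad}
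\Lambda(u)=\tfrac12u^\top\tilde Ju+o(|u|^2)\qquad(u\to0)
\end{equation}
for some positive definite $\tilde J$. In that case $\Sigma=\tilde J^{-1}\tilde K\tilde J^{-1}$.
\end{corollary}

\begin{remark}
Suppose that $Y$ has a bounded, continuous and positive conditional density $f(\cdot\mid X)$. Dominated convergence gives \eqref{quad} with
\[
\tilde J=\E\big[XX^\top\{(1-\gamma)f(X^\top\beta\mid X)+2\gamma\Psi_\tau(\varepsilon)\}\big].
\]
For $\gamma>0$, root-$n$ normality about the population minimizer then holds exactly when $\E(|X|^2\varepsilon^2)<\infty$. This contains Theorem 4 of Atanane et al.\ (2025), with one correction. For independent errors, $\tilde K=\operatorname{Var}\{\psi(\varepsilon)\}K$. The variance $\varsigma$ printed in that theorem has a minus sign between the two terms of $\psi$, which should be a plus sign.
\end{remark}

For the linear model, let $F$ be the distribution function of $\varepsilon$, put $L_0(t)=\E[\psi(\varepsilon)^2\ind{|\psi(\varepsilon)|\le t}]$, and put
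\[
g(t)=\E\{\psi(\varepsilon)-\psi(\varepsilon-t)\}
=(1-\gamma)\{F(t-)-F(0-)\}+2\gamma\int_0^t\{\tau+(1-2\tau)F(s)\}\,\mathrm ds .
\]

\begin{corollary}\label{C2}
Let Assumption \ref{A1} hold. Suppose that the first component of $X$ is $1$, that $\E|X|^{2+\delta}<\infty$ for some $\delta>0$, and that $\varepsilon$ is independent of $X$, with an arbitrary law. Then \eqref{normal} holds for some $r_n\to0$ and some positive definite $\Sigma$ if and only if
\begin{enumerate}[label=(\roman*),nosep]
\item $\E\psi(\varepsilon)=0$ and $L_0$ is slowly varying at infinity, and
\item $g(t)>0$ for $t>0$, and $g(\lambda t)/g(t)\to\lambda$ as $t\downarrow0$ for every $\lambda\in\R$.
\end{enumerate}
One may then take $\Sigma=K^{-1}$ and define $r_n$ by $ng(r_n)\sim b_n$, where $b_n\to\infty$ and $b_n^2\sim nL_0(b_n)$.
\end{corollary}

\subsection{Studentization}

The rate $r_n$ is unknown in practice, and the usual plug-in covariance involves a density and a variance that need not exist. We avoid all three by perturbing the estimating equation, a device used by Parzen et al.\ (1994) and Huang (2002). Put
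\[
\hat V_n=\sum_{i=1}^nx_ix_i^\top\psi(y_i-x_i^\top\hat\beta_n)^2 .
\]
Let $e_1,\dots,e_p$ be the canonical basis, and let $\hat\beta_n^{(k)}$ minimize $\sum_iC_\tau^\gamma(y_i-x_i^\top b)-b^\top\hat V_n^{1/2}e_k$. Let $\hat\Omega_n$ be the matrix with columns $\hat\beta_n^{(k)}-\hat\beta_n$, $k=1,\dots,p$.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold. If \eqref{normal} holds for some $r_n\to0$ and some positive definite $\Sigma$, then $\hat\Omega_n$ exists and is invertible with probability tending to one, and
\[
\hat\Omega_n^{-1}(\hat\beta_n-\beta)\tod\N(0,\mathbb I_p).
\]
\end{theorem}

\subsection{Other limit laws}

Let $\Lambda^*(z)=\sup_u\{u^\top z-\Lambda(u)\}$. Convex conjugates were used to describe $M$-estimators by Koltchinskii (1997). With a finite variance, $\Lambda^*$ decides whether any limit law exists.

\begin{theorem}\label{T3}
Let Assumption \ref{A1} hold. Suppose that $\Prob(\varepsilon=0)=0$, that $\E\zeta=0$, and that $\tilde K=\E(\zeta\zeta^\top)$ is finite and nonsingular. Let $0<r_n\to0$. Then $r_n^{-1}(\hat\beta_n-\beta)$ converges in distribution if and only if
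\[
H_n(w)=\sqrt n\,r_n^{-1}\Lambda^*(w/\sqrt n)
\]
has a finite limit $H(w)$ for every $w\in\R^p$. The limit law is that of $\nabla H(W)$, where $W\sim\N(0,\tilde K)$. The function $H$ is either zero or positively homogeneous of some degree $q\ge1$.
\end{theorem}

The ``if'' part is close to Knight (1998). The ``only if'' part extends the theorem of Smirnov (1952), with centering at the target, to regression.

\section{Examples}

In the examples $\tau=1/2$, $0<\gamma<1$, and the errors are symmetric.

\begin{example}[Root-$n$ normality with no variance and no second derivative]\label{E1}
In Corollary \ref{C2}, let $\Prob(|\varepsilon|>t)\sim t^{-2}$ as $t\to\infty$, and let the error density satisfy $f(t)\sim a\sqrt{\log(1/|t|)}$ as $t\to0$, with $a>0$. Then $L_0(t)\sim2\gamma^2\log t$, $b_n\sim\gamma\sqrt{n\log n}$ and $g(t)\sim(1-\gamma)at\sqrt{\log(1/|t|)}$. Hence
\[
\sqrt n(\hat\beta_n-\beta)\tod\N\Big(0,\frac{2\gamma^2}{(1-\gamma)^2a^2}K^{-1}\Big).
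\]
Both classical sufficient conditions fail here, so neither is necessary for HQER in general.
\end{example}

\begin{example}[A root-$n$ rate without normality]
Let $X=1$ and $\Prob(|\varepsilon|>t)\sim t^{-\alpha}$, with $1<\alpha<2$. Let $F(t)-1/2\sim t^\nu$ as $t\downarrow0$, with $\nu=2-2/\alpha$. Lemma \ref{LLN} below gives
\[
n^{1/2-1/\alpha}R_n(u/\sqrt n)\topr(1-\gamma)|u|^{1+\nu}/(1+\nu).
\]
By convexity, $\sqrt n\,\hat u_n\tod\operatorname{sign}(Z)|Z|^{1/\nu}$ for a symmetric $\alpha$-stable $Z$. Thus the rate can be restored for every $\alpha>1$. By Theorem \ref{T1}(i), no behaviour of $F$ near zero can restore normality.
\end{example}

\begin{example}[Assumption \ref{A2} cannot be omitted from Theorem \ref{T1}(ii)]\label{E3}
Let $X$ be uniform on $\{e_1,e_2\}$. Give $\varepsilon$ the law of Example \ref{E1} when $X=e_1$, and the standard normal law otherwise. With $r_n=n^{-1/2}$ we get $V_n\to e_1e_1^\top$ and $n\Lambda(r_nu)/(r_nB_n)\to cu_1^2/2$ for some $c>0$. Thus (S) and (Q) hold with $\Sigma=\operatorname{diag}(c^{-2},s)$ for every $s>0$, whereas \eqref{normal} holds for at most one $s$.
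\end{example}

\section{Conclusion}

A normal limit for HQER requires two separate properties, one of the tails of the score and one of the local shape of the loss. Departures from the classical conditions are possible only through slowly varying factors. The criterion is exact for QR, for ER, for location-scale models with arbitrary errors, and for all laws with a finite score variance or a bounded conditional density. For the remaining laws, such as that of Example \ref{E3}, we have proved necessity only. An exact criterion there would have to normalize the score differently in different directions, and we leave this open.

\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix}

We begin with five lemmas. The first four are known results or direct consequences of them. We also use two facts from Rockafellar (1970). A finite convex function is differentiable almost everywhere. A sequence of convex functions that is eventually bounded on each ball has a locally uniformly convergent subsequence.

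\begin{lm}[McCann, 1995]\label{Mc}
Let $U$ have a positive density on $\R^p$, and let $G_1,G_2$ be finite convex functions. If $\nabla G_1(U)$ and $\nabla G_2(U)$ have the same law, then $\nabla G_1=\nabla G_2$ almost everywhere, so $G_1-G_2$ is constant.
\end{lm}

\begin{lm}\label{KR}
Let $Z_1,Z_2,\dots$ be i.i.d.\ in $\R^p$, with $\Prob(|Z_1-Z_2|\ge\lambda)\ge\delta$ for some $\lambda,\delta>0$. There is a constant $C_p$, depending only on $p$, such that for all $k\ge1$ and $\rho\ge0$,
\[
\sup_z\Prob(|Z_1+\dots+Z_k-z|\le\rho)\le C_p\frac{1+\rho/\lambda}{\sqrt{k\delta}} .
\]
\end{lm}

\begin{proof}
Put $l=\lambda/(2\sqrt p)$. Some coordinate of $Z_1-Z_2$ has absolute value at least $2l$ with probability at least $\delta/p$. Let $q$ be the supremum of the probabilities that this coordinate of $Z_1$ lies in an interval of length $l$. Then $q^2\le1-\delta/p$, so $1-q\ge\delta/(2p)$. By the Kolmogorov--Rogozin inequality (Rogozin, 1961), the same coordinate of the sum lies in any interval of length $l$ with probability at most $C\{k(1-q)\}^{-1/2}$, where $C$ is absolute. An interval of length $2\rho$ is covered by at most $1+2\rho/l$ such intervals.
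\end{proof}

\begin{lm}\label{cvx}
Let $G_n$ be random convex functions on $\R^p$, or on balls increasing to $\R^p$, converging pointwise in probability to a finite nonrandom $G$.
\begin{enumerate}[label=(\roman*)]
\item The convergence is uniform on compact sets, in probability. Suppose that $G(u)=\frac12u^\top Ju$ with $J$ positive definite, and that $Z_n=O_p(1)$. Then $G_n(u)-u^\top Z_n$ has a minimizer with probability tending to one, and any minimizer equals $J^{-1}Z_n+o_p(1)$.
\item Let $U_n\tod U$, where $U$ has a density. If $G_n(v)\ge G_n(U_n)+(v-U_n)^\top Z_n-\delta_n$ for all $v$, with $\delta_n=o_p(1)$, then $Z_n\tod\nabla G(U)$.
\end{enumerate}
\end{lm}

\begin{proof}
Part (i) is the convexity lemma of Pollard (1991) and the Basic Corollary of Hjort and Pollard (2011). For (ii), fix $h>0$ and take $v=U_n\pm he_k$. By (i),
\[
\frac{G(U_n)-G(U_n-he_k)}h-o_p(1)\le e_k^\top Z_n\le\frac{G(U_n+he_k)-G(U_n)}h+o_p(1).
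\]
These $2p$ quotients converge jointly in distribution to the same quotients at $U$. As $h\downarrow0$, the latter tend almost surely to the partial derivatives of $G$ at $U$.
\end{proof}

\begin{lm}\label{DAN}
Suppose that $\zeta$ is not almost surely zero. Then $L$ is slowly varying if and only if $t^2\Prob(|\zeta|>t)=o(L(t))$. In that case $\E|\zeta|<\infty$ and $t\,\E[|\zeta|\ind{|\zeta|>t}]=o(L(t))$. Under {\rm(S)}, one has $\sqrt n=O(B_n)$, $B_n=o(n)$ and $B_{n+1}\sim B_n$. Along any subsequence on which $V_n\to V$, one then has
\[
S_n/B_n\tod\N(0,V),\qquad B_n^{-2}\sum_{i=1}^n\zeta_i\zeta_i^\top\topr V .
\]
\end{lm}

\begin{proof}
The statements on $L$ and $B_n$ are classical (Feller, 1971, Sections VIII.9 and XVII.5). They give $n\Prob(|\zeta|>B_n)\to0$ and $n\E[\zeta\ind{|\zeta|\le B_n}]=o(B_n)$, so we may truncate at $B_n$. For each $a\in(0,1)$, slow variation gives $n\{L(B_n)-L(aB_n)\}/B_n^2\to0$. This is Lindeberg's condition. It also gives $n\E[|\zeta|^4\ind{|\zeta|\le B_n}]/B_n^4\to0$, and the last claim follows from Chebyshev's inequality.
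\end{proof}

\begin{lm}\label{LLN}
Let Assumption \ref{A1} hold. Consider a sequence of triples $(n,t,A)$ with $n\to\infty$, $t>0$ and $A\ge c\sqrt n$, where $c>0$. Fix $u$ and put $\mu=n\Lambda(tu)/(tA)$. Then
\[
R_n(tu)/(tA)=\mu+o_p(1+\mu).
\]
\end{lm}

\begin{proof}
We may assume $u\ne0$. By \eqref{D}, for every $k>0$ the variance of $(1-\gamma)\sum_iD_1(\varepsilon_i,tx_i^\top u)/(tA)$ is at most
\[
c^{-2}\E[(X^\top u)^2\ind{|X^\top u|>k}]+k\mu/A .
\]
This variance is therefore $o(1+\mu)$. The variables $D_2(\varepsilon,tX^\top u)/t^2$ are dominated by $(X^\top u)^2$, hence uniformly integrable. By the weak law of large numbers, $\sum_iD_2(\varepsilon_i,tx_i^\top u)$ differs from its mean by $o_p(nt^2)$. Finally, $\gamma nt^2\tau_*u^\top Ku\le n\Lambda(tu)=tA\mu$.
\end{proof}

\section*{The proof of Theorem \ref{T1}(i)}

Put $U_n=\hat u_n/r_n$, so that $U_n\tod U\sim\N(0,\Sigma)$. Let $S_n'$ be an independent copy of $S_n$. With $\Q=[-1,1]^p$, define
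\[
M(t)=\max_{u\in\Q}\Lambda(tu),\qquad m(t)=M(t)/t,\qquad \hat M_n(t)=\max_{u\in\Q}R_n(tu).
\]
By convexity, $m$ is nondecreasing and both maxima are attained at vertices. In particular $\E\hat M_n(t)\le2^pnM(t)$. Taking $v=0$ and then $v=\hat u_n+tS_n/(2|S_n|)$ in \eqref{sub} gives
\begin{equation}\label{two}
0\le R_n(\hat u_n)\le\hat u_n^\top S_n,\qquad\text{and}\qquad |S_n|\le2\hat M_n(t)/t\quad\text{if }\hat u_n\in\tfrac t2\Q .
\end{equation}

\medskip\noindent\emph{Step 1: a lower bound for $m$.}
Let $\delta=\Prob(U\in\frac12\Q)/4$. For all large $N$ and all $t\ge r_N$, we have $\Prob(\hat u_N\in\frac t2\Q)\ge2\delta$. By \eqref{two} and Markov's inequality, with $c_1=2^{p+1}/\delta$,
\begin{equation}\label{small}
\Prob\{|S_N|\le c_1Nm(t)\}\ge\delta\qquad(N\text{ large},\ t\ge r_N).
\end{equation}

The score is not constant. Indeed, suppose that $\zeta=z$ almost surely. If $z\ne0$, then \eqref{two} confines $U$ to a half-space, which is impossible. If $z=0$, then $\gamma=1$, because $|\psi|\ge(1-\gamma)\tau_*$. Moreover $R_n(\hat u_n)=0$, so \eqref{D} gives $\hat u_n=0$ with probability tending to one, which is again impossible.

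Lemma \ref{KR} thus applies to the $\zeta_i$. Together with \eqref{small}, it gives $c_2>0$ such that
\begin{equation}\label{low}
Nm(t)\ge c_2\sqrt N\qquad(N\text{ large},\ t\ge r_N).
\end{equation}
In particular, $m(t)>0$ for every $t>0$.

\medskip\noindent\emph{Step 2: the ratio $m(2t)/m(t)$ is bounded near zero.}
Suppose that $m(2t)/m(t)\to\infty$ along a sequence $t\downarrow0$. Let $n=n(t)$ be the last index with $r_n\ge t$. Then $n\to\infty$, and \eqref{small} and \eqref{low} hold at this $t$ for every $N>n$. Passing to a subsequence, we find a fixed vertex $w$ of $\Q$ with $\Lambda(2tw)=M(2t)$. By \eqref{low} with $N=n+1$, Lemma \ref{LLN} applies to $(n,2t,nm(2t))$. That lemma and Markov's inequality give
\begin{equation}\label{ratios}
\frac{R_n(2tw)}{nM(2t)}\topr1,\qquad \frac{\hat M_n(t)}{nM(2t)}\topr0 .
\end{equation}

Consider the event $\{U_n\in4w+\Q\}$, whose probability has a positive limit, and put $v=tU_n$. On this event $4tw-v\in t\Q$, and $2tw$ is the midpoint of $v$ and $4tw-v$. Hence $R_n(v)\ge2R_n(2tw)-\hat M_n(t)$. Since $t\le r_n$, the point $v$ lies on the segment from $0$ to $\hat u_n$. By \eqref{two} and convexity,
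\[
|S_n|\ge\frac{R_n(\hat u_n)}{|\hat u_n|}\ge\frac{R_n(v)}{|v|}\ge\frac{2R_n(2tw)-\hat M_n(t)}{5\sqrt p\,t}.
\]
Put $\lambda_t=nm(2t)/(5\sqrt p)$, which tends to infinity. By \eqref{ratios}, there is $\delta_1>0$ with $\Prob(|S_n|\ge2\lambda_t)\ge\delta_1$ eventually.

On the other hand, $nm(t)=o(\lambda_t)$ and $\zeta_{n+1}=o_p(\lambda_t)$. So \eqref{small} with $N=n+1$ gives $\Prob(|S_n|\le\lambda_t)\ge\delta/2$ eventually. Therefore $\Prob(|S_n-S_n'|\ge\lambda_t)\ge\delta\delta_1/2$.

Fix $k\ge2$ and view $S_{kn}$ as a sum of $k$ independent copies of $S_n$. By \eqref{small} and Lemma \ref{KR},
\[
\delta\le C_p\frac{1+c_1knm(t)/\lambda_t}{\sqrt{k\delta\delta_1/2}}\longrightarrow\frac{C_p}{\sqrt{k\delta\delta_1/2}} .
\]
This is false for large $k$. Hence there is $\kappa>0$ such that $m(2t)\le2^\kappa m(t)$ for all small $t$.

\medskip\noindent\emph{Step 3: the limit points of the score sum.}
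Put $A_n=nm(r_n)$ and $\Phi_n(u)=\Lambda(r_nu)/M(r_n)$. By Step 2, $\limsup_n\max_{a\Q}\Phi_n\le a(2a)^\kappa$ for each $a\ge1$. Every subsequence therefore has a further subsequence on which $\Phi_n\to\Phi$ locally uniformly. The limit is convex and satisfies
\[
\Phi\ge0,\qquad\Phi(0)=0,\qquad\max_\Q\Phi=1,\qquad|\nabla\Phi(u)|\le2\cdot4^\kappa(1+|u|)^\kappa .
\]
The gradient bound is obtained as in \eqref{two}, with $a=2(1+|u|)$ in place of $t$.

Along this subsequence, \eqref{low} and Lemma \ref{LLN} give $R_n(r_nu)/(r_nA_n)\topr\Phi(u)$. By \eqref{sub} and Lemma \ref{cvx}(ii),
\begin{equation}\label{push}
S_n/A_n\tod\nabla\Phi(U).
\end{equation}
The limit is not constant. Otherwise $\Phi$ would be linear and nonnegative, hence zero. The gradient bound does not depend on the subsequence, and $U$ has moments of all orders. It follows that there are $c_3,\lambda>0$ such that, along the full sequence,
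\begin{align}
\limsup_n\Prob(|S_n|\ge xA_n)&\le c_3x^{-3}\qquad(x>0),\label{tail}\\
\Prob(|S_n-S_n'|\ge\lambda A_n)&\ge\lambda\qquad(n\text{ large}).\label{spread}
\end{align}

\medskip\noindent\emph{Step 4: the largest score is negligible.}
Let $\zeta_i'$ be the summands of $S_n'$. L\'evy's inequality for independent symmetric vectors (Ledoux and Talagrand, 1991, Proposition 2.3) gives
\[
\Prob\Big(\max_{i\le n}|\zeta_i-\zeta_i'|>s\Big)\le2\Prob(|S_n-S_n'|>s)\le4\Prob(|S_n|>s/2).
\]
For large $s$ we have $\Prob(|\zeta_1-\zeta_1'|>s)\ge\frac12\Prob(|\zeta|>2s)$, so the left side is at least $1-\exp\{-\frac n2\Prob(|\zeta|>2s)\}$. Taking $s=xA_n/2$ and using \eqref{tail}, we find $c_4$ and $x_0$ such that
\begin{equation}\label{jump}
\limsup_nn\Prob(|\zeta|>xA_n)\le c_4x^{-3}\qquad(x\ge x_0).
\end{equation}

We improve this bound by comparing two sample sizes. By \eqref{tail}, there is $x_1$ with $\Prob(|S_N|\le x_1A_N)\ge1/2$ for large $N$. Fix $k$ and put $n=\lfloor N/k\rfloor$. Then $S_N$ is a sum of $k$ independent copies of $S_n$ and an independent remainder. Lemma \ref{KR} and \eqref{spread} give
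\[
\frac12\le C_p\frac{1+x_1A_N/(\lambda A_n)}{\sqrt{k\lambda}} .
\]
Hence there is $c_5>0$, not depending on $k$, such that $A_N\ge c_5\sqrt kA_n$ for each large $k$ and all sufficiently large $N$. By \eqref{jump},
\[
\limsup_NN\Prob(|\zeta|>A_N)\le k\,c_4(c_5\sqrt k)^{-3}.
\]
Letting $k\to\infty$, we obtain
\begin{equation}\label{nojump}
n\Prob(|\zeta|>A_n)\to0 .
\end{equation}

\medskip\noindent\emph{Step 5: condition {\rm(S)}.}
Truncation at $A_n$ and Chebyshev's inequality give
\[
\Prob(|S_n-S_n'|\ge\lambda A_n)\le2n\Prob(|\zeta|>A_n)+\frac{2nL(A_n)}{\lambda^2A_n^2}.
\]
By \eqref{spread} and \eqref{nojump}, it follows that $A_n^2/L(A_n)=O(n)$. Also, $S_{n+1}/A_n$ is tight, so \eqref{spread} forces $A_{n+1}=O(A_n)$. For large $t$, let $n$ be the last index with $A_n\le t$. Then
\[
\frac{t^2\Prob(|\zeta|>t)}{L(t)}\le\frac{A_{n+1}^2\Prob(|\zeta|>A_n)}{L(A_n)}=O\{n\Prob(|\zeta|>A_n)\}\to0 .
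\]
By Lemma \ref{DAN}, $L$ is slowly varying and $\E|\zeta|<\infty$. If $\E\zeta\ne0$, the law of large numbers and the tightness of $S_n/A_n$ give $n=O(A_n)$. Then $S_n-S_n'=o_p(n)=o_p(A_n)$, which contradicts \eqref{spread}. Thus (S) holds.

\medskip\noindent\emph{Step 6: condition {\rm(Q)}.}
Both $S_n/A_n$ and $S_n/B_n$ are tight, and neither tends to zero in probability along a subsequence. For the second sequence this follows from Lemma \ref{DAN} and $\tr V_n=1$. So $A_n/B_n$ is bounded away from zero and infinity.

Every subsequence therefore has a further subsequence on which $A_n/B_n\to a\in(0,\infty)$, $V_n\to V$ and $\Phi_n\to\Phi$. Along it $J_n\to J$, where $J$ is positive semidefinite and $J\Sigma J=V$. By \eqref{push} and Lemma \ref{DAN}, $\nabla(a\Phi)(U)$ has the law $\N(0,V)$. So does $JU$. Lemma \ref{Mc} gives $a\Phi(u)=\frac12u^\top Ju$. Since $n\Lambda(r_nu)/(r_nB_n)=(A_n/B_n)\Phi_n(u)$, condition (Q) follows. \qed

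\section*{The proof of Theorem \ref{T1}(ii)}

It suffices to argue along a subsequence on which $V_n\to V$, and hence $J_n\to J$ with $J\Sigma J=V$. We first show that $V$, or equivalently $J$, is nonsingular. Since (a) holds when $\gamma=0$ and (b) holds when $\gamma=1$, three cases cover Assumption \ref{A2}.

\emph{Case (a), with $\gamma<1$.} Here $V$ is a positive multiple of $\E(\zeta\zeta^\top)$, which dominates $(1-\gamma)^2\tau_*^2K$.

\emph{Case (b), with $\gamma>0$.} By \eqref{D}, $c|u|^2\le\Lambda(u)\le C|u|^2$ near zero, for some $c,C>0$. By (Q), the smallest eigenvalue of $J$ is at least $c/C$ times the largest. Also $J\ne0$, because $\tr V=1$.

\emph{Case (c), with $\E|\zeta|^2=\infty$.} The function $h(s)=2\gamma\Psi_\tau(s)s$ is positively homogeneous and $2$-Lipschitz, and $|\psi-h|\le1$. With $Z=\sigma(X)X$, we therefore have
\[
|\zeta-Zh(\eta)|\le|X|\{1+2|\mu(X)|\},
\]
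and the right side is square integrable. The functional $\|\xi\|_t=\{\E\min(|\xi|^2,t^2)\}^{1/2}$ is subadditive. For a unit vector $\theta$, the independence of $Z$ and $\eta$ gives
\begin{align*}
\|\theta^\top\zeta\|_t&\ge\{\E\min((\theta^\top Z)^2,1)\}^{1/2}\|h(\eta)\|_t-O(1),\\
\|\zeta\|_t&\le\{\E\max(|Z|^2,1)\}^{1/2}\|h(\eta)\|_t+O(1).
\end{align*}
The first expectation is positive because $K$ is nonsingular, and $\|\zeta\|_t^2\ge L(t)\to\infty$. Hence $\|\theta^\top\zeta\|_t^2\ge c_\theta L(t)$ for large $t$, with $c_\theta>0$. On the other hand, by Lemma \ref{DAN},
\[
\|\theta^\top\zeta\|_{B_n}^2\le L(B_n)\,\theta^\top V_n\theta+B_n^2\Prob(|\zeta|>B_n)=L(B_n)\{\theta^\top V_n\theta+o(1)\}.
\]
Thus $\theta^\top V\theta\ge c_\theta>0$.

In all three cases $J$ is positive definite. By (Q) and Lemma \ref{LLN},
\begin{equation}\label{LAQ}
R_n(r_nu)/(r_nB_n)\topr\tfrac12u^\top Ju .
\end{equation}
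Lemma \ref{cvx}(i) gives $\hat u_n/r_n=J^{-1}S_n/B_n+o_p(1)$. By Lemma \ref{DAN}, the limit law is $\N(0,J^{-1}VJ^{-1})=\N(0,\Sigma)$. \qed

\section*{The proof of Corollary \ref{C1}}

Suppose that \eqref{normal} holds with $r_n=n^{-1/2}$. Then (S) and (Q) hold. Under (b), the first term of (Q) is $O(\sqrt n/B_n)$, while $J_n$ stays away from the zero matrix. So $B_n=O(\sqrt n)$ and $L$ is bounded. Thus $\tilde K$ is finite under either alternative, and we may take $B_n=(n\tr\tilde K)^{1/2}$.

Condition (Q) now reads $n\Lambda(u/\sqrt n)\to\frac12u^\top\tilde Ju$, where $\tilde J$ is the positive semidefinite solution of $\tilde J\Sigma\tilde J=\tilde K$. By Theorem \ref{T1}(ii), $\tilde J$ and $\tilde K$ are nonsingular. The convergence is locally uniform by convexity, so it is equivalent to \eqref{quad}. Conversely, the stated conditions give (S), and they give (Q) with $\Sigma=\tilde J^{-1}\tilde K\tilde J^{-1}$. \qed

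\section*{The proof of Corollary \ref{C2}}

Assumption \ref{A2}(c) holds. Put $G(t)=\int_0^tg(s)\,\mathrm ds$. Then $\Lambda(u)=\E G(X^\top u)$ and $\Lambda(te_1)=G(t)$. Note also that $|X|\ge1$.

\emph{Necessity.} By Theorem \ref{T1}, (S) and (Q) hold, and $e_1^\top J_ne_1$ is bounded away from zero and infinity. The first coordinate of $\zeta$ is $\psi(\varepsilon)$, so $\E\psi(\varepsilon)=0$. Put $\pi(t)=t^2\Prob(|\psi(\varepsilon)|>t)$. Lemma \ref{DAN} gives $\pi(t)=o(L(t))$, and independence gives $L(t)\le\E|X|^2\{L_0(t)+\pi(t)\}$. Hence $\pi(t)=o(L_0(t))$, which proves (i).

By (Q), $G(r_n)/r_n$ is of exact order $B_n/n$, and $G(\lambda r_n)/G(r_n)\to\lambda^2$ locally uniformly in $\lambda$. In particular, $G$ and $g$ are positive on $(0,\infty)$. Suppose that $r_{n+1}/r_n\to0$ along a subsequence. Then, for each $\lambda>0$, eventually
\[
G(r_{n+1})/r_{n+1}\le G(\lambda r_n)/(\lambda r_n)\sim\lambda G(r_n)/r_n ,
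\]
which contradicts $B_{n+1}\sim B_n$. So there is $c>0$ such that each small $t$ lies in $[cr_n,r_n]$ for some $n$, with $n\to\infty$ as $t\downarrow0$. It follows that $G(\lambda t)/G(t)\to\lambda^2$ as $t\downarrow0$. The subgradients of these convex functions of $\lambda$ then converge, that is, $tg(\lambda t)/G(t)\to2\lambda$. This proves (ii).

\emph{Sufficiency.} By (i) and dominated convergence,
\[
\E[\zeta\zeta^\top\ind{|\zeta|\le t}]/L_0(t)=\E[XX^\top L_0(t/|X|)]/L_0(t)\to K .
\]
Thus (S) holds, with $B_n=b_n\sqrt{\tr K}$ and $V_n\to K/\tr K$. For $\Sigma=K^{-1}$ we get $J_n\to K/\sqrt{\tr K}$.

By (ii), $g$ is regularly varying at $0+$ with index one. Since $b_n/n\to0$, there is $r_n\to0$ with $ng(r_n)\sim b_n$. Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give $t_0,c,C>0$ such that, for small $t$, we have $g(t)\ge ct^{1+\delta}$ and
\[
|g(\lambda t)|\le C(1+|\lambda|)^{1+\delta}g(t)\qquad\text{when }|\lambda t|\le t_0 .
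\]
The last bound extends to all $\lambda$, with a larger $C$, because $|g(s)|\le1+2|s|$. Dominated convergence now gives
\[
\frac{\Lambda(tu)}{tg(t)}=\E\int_0^{X^\top u}\frac{g(\lambda t)}{g(t)}\,\mathrm d\lambda\longrightarrow\tfrac12u^\top Ku .
\]
With $t=r_n$ this is (Q), and Theorem \ref{T1}(ii) applies. \qed

\section*{The proof of Theorem \ref{T2}}

By Theorem \ref{T1}, we may work along a subsequence on which $V_n\to V$ and \eqref{LAQ} holds, with $V$ and $J$ positive definite. Condition (Q) has two consequences. First, \eqref{D} gives $\gamma nr_n=O(B_n)$. Second, for every $u$,
\[
(1-\gamma)\E[\max(X^\top u,0)\ind{\varepsilon=0}]\le\Lambda(r_nu)/r_n=O(B_n/n)\to0,
\]
so $(1-\gamma)\Prob(\varepsilon=0,X\ne0)=0$.

Put $\hat\zeta_i=x_i\psi(\varepsilon_i-x_i^\top\hat u_n)$. Then
\[
\sum_i|\hat\zeta_i-\zeta_i|^2\le2(1-\gamma)^2\sum_i|x_i|^2\ind{|\varepsilon_i|\le|x_i||\hat u_n|}+8\gamma^2|\hat u_n|^2\max_i|x_i|^2\sum_i|x_i|^2 .
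\]
The first term is $o_p(n)$, by the second consequence and $\hat u_n=o_p(1)$. Since $\max_i|x_i|^2=o_p(n)$, the second term is $o_p(B_n^2)$, by the first consequence. Lemma \ref{DAN} and the Cauchy--Schwarz inequality then give $\hat V_n/B_n^2\topr V$.

Apply Lemma \ref{cvx}(i) to \eqref{LAQ}, first with $Z_n=(S_n+\hat V_n^{1/2}e_k)/B_n$ and then with $Z_n=S_n/B_n$. Subtracting gives $\hat\Omega_n/r_n\topr J^{-1}V^{1/2}$. Therefore $\hat\Omega_n^{-1}\hat u_n=V^{-1/2}S_n/B_n+o_p(1)\tod\N(0,\mathbb I_p)$. \qed

\section*{The proof of Theorem \ref{T3}}

Put $U_n=\hat u_n/r_n$ and $W_n=S_n/\sqrt n$, so that $W_n\tod W$. Define
\[
\Gamma_n(u)=\sqrt n\,\Lambda(r_nu)/r_n,\qquad\hat\Gamma_n(u)=R_n(r_nu)/(r_n\sqrt n).
\]
Then $H_n$ is the convex conjugate of $\Gamma_n$, and $U_n$ minimizes $\hat\Gamma_n(u)-u^\top W_n$.

\medskip\noindent\emph{Step 1: a uniform form of Lemma \ref{LLN}.} For every $\rho>0$,
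\begin{equation}\label{unif}
\sup_{|u|\le\rho}\frac{|\hat\Gamma_n(u)-\Gamma_n(u)|}{1+\Gamma_n(u)}\topr0 .
\end{equation}
Indeed, $t\mapsto D_1(\varepsilon_i,r_nt)/r_n$ is $1$-Lipschitz and vanishes at zero, and only indices with $|\varepsilon_i|\le\rho r_n|x_i|$ contribute to the $D_1$ part. By symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), the supremum of the centered $D_1$ part has expectation at most
\[
4\rho\{\E[|X|^2\ind{|\varepsilon|\le\rho r_n|X|}]\}^{1/2}\to0 .
\]
Next, $|D_2(s,t)-\Psi_\tau(s)t^2|\le t^2\ind{|s|\le|t|}$. Combine this with the law of large numbers for $\sum_i\Psi_\tau(\varepsilon_i)x_ix_i^\top$. Uniformly in $|v|\le\rho r_n$, the sum $\sum_iD_2(\varepsilon_i,x_i^\top v)$ differs from its mean by $o_p(1)n|v|^2$. That mean is at least $n\tau_*v^\top Kv$, and \eqref{unif} follows.

\medskip\noindent\emph{Step 2: tightness.} Consider the property
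\begin{equation}\label{grow}
\text{for each $a>0$ there is $\rho$ such that, for all large $n$, }\ \Gamma_n(u)\ge a|u|\ \text{ whenever }|u|\ge\rho .
\end{equation}
It is equivalent to $\limsup_nH_n(w)<\infty$ for every $w$. Indeed, it gives $H_n(w)\le\rho|w|$ for $|w|\le a$. Conversely, pointwise bounds and convexity give $H_n\le c$ on $\{|w|\le2a\}$ for large $n$, whence $\Gamma_n(u)\ge2a|u|-c$.

It is also equivalent to the tightness of $U_n$. Assume \eqref{grow}. By \eqref{unif}, $\hat\Gamma_n\ge a\rho/2$ on the sphere $|u|=\rho$ with probability tending to one. On that event, convexity gives $|U_n|\le\rho$ whenever $|W_n|<a/2$. So $U_n$ is tight.

Conversely, let $U_n$ be tight and suppose that \eqref{grow} fails for some $a$. Since $W$ has full support, we can choose $\rho_0$ such that, for every sequence of unit vectors $\theta_n$, the event
\[
\{|U_n|\le\rho_0,\quad|W_n|\le4a+1,\quad\theta_n^\top W_n\ge4a\}
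\]
has probability bounded away from zero for large $n$. Take $\rho=\rho_0(4a+1)/a$. By convexity, along a subsequence there are unit vectors $\theta_n$ with $\Gamma_n(\rho\theta_n)\le a\rho$. On the event above, the optimality of $U_n$ gives
\[
\hat\Gamma_n(\rho\theta_n)\ge(\rho\theta_n-U_n)^\top W_n\ge3a\rho .
\]
This contradicts \eqref{unif}.

\medskip\noindent\emph{Step 3: identification of the limit.} By Step 2, each side of the claimed equivalence implies \eqref{grow}, so we assume it. With probability tending to one, the supremum defining $H_n(W_n)$ is then attained at some $u_n^*=O_p(1)$. Comparison with $u=0$ shows that $\Gamma_n(u_n^*)$ and $\hat\Gamma_n(U_n)$ are $O_p(1)$. By \eqref{unif}, $\hat\Gamma_n-\Gamma_n$ is $o_p(1)$ at both points. Hence $H_n(W_n)\le U_n^\top W_n-\Gamma_n(U_n)+\delta_n$ with $\delta_n=o_p(1)$. For every $w$, it follows that
\[
H_n(w)\ge U_n^\top w-\Gamma_n(U_n)\ge H_n(W_n)+(w-W_n)^\top U_n-\delta_n .
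\]
Every subsequence has a further subsequence on which $H_n$ converges to a finite convex $H$ with $H(0)=0$. Along it, Lemma \ref{cvx}(ii) gives $U_n\tod\nabla H(W)$. By Lemma \ref{Mc}, distinct functions $H$ give distinct laws. Therefore $U_n$ converges in distribution if and only if $H_n$ converges.

\medskip\noindent\emph{Step 4: homogeneity.} Suppose that $H\not\equiv0$. For $\lambda>0$, put $n'=\lfloor n/\lambda^2\rfloor$. Then $H_n(\sqrt{n/n'}\,w)=c_nH_{n'}(w)$, where $c_n$ does not depend on $w$. Passing to the limit gives $H(\lambda w)=c(\lambda)H(w)$. The function $c$ is continuous and multiplicative with $c(1)=1$, so $c(\lambda)=\lambda^q$. Convexity and $H(0)=0$ give $q\ge1$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Atanane, A., Mkhadri, A., and Oualkacha, K. (2025). An efficient hybrid approach of quantile and expectile regression. arXiv:2510.05268.
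\item Atanane, A., Mkhadri, A., and Oualkacha, K. (2026). Sparse convoluted smooth hybrid quantile-expectile regression in high dimensions. arXiv:2611.38497.
\item Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.
\item Ferger, D. (2025). Minimizers of U-processes and their domains of attraction. Preprint.
\item Gin\'e, E., G\"otze, F., and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann.\ Probab.}, 25:1514--1531.
\item Haberman, S. J. (1989). Concavity and estimation. \emph{Ann.\ Statist.}, 17:1631--1661.
\item He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. \emph{J.\ Multivariate Anal.}, 73:120--135.
\item Hjort, N. L. and Pollard, D. (2011). Asymptotics for minimisers of convex processes. arXiv:1107.3806.
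\item Holzmann, H. and Klar, B. (2016). Expectile asymptotics. \emph{Electron.\ J.\ Stat.}, 10:2355--2371.
\item Huang, Y. (2002). Calibration regression of censored lifetime medical cost. \emph{J.\ Amer.\ Statist.\ Assoc.}, 97:318--327.
\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann.\ Statist.}, 26:755--770.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica}, 46:33--50.
\item Koltchinskii, V. I. (1997). $M$-estimation, convexity and quantiles. \emph{Ann.\ Statist.}, 25:435--477.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math.\ J.}, 80:309--323.
\item Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica}, 55:819--847.
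\item Niemiro, W. (1992). Asymptotics for $M$-estimators defined by convex minimization. \emph{Ann.\ Statist.}, 20:1514--1533.
\item Parzen, M. I., Wei, L. J., and Ying, Z. (1994). A resampling method based on pivotal estimating functions. \emph{Biometrika}, 81:341--350.
\item Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory}, 7:186--199.
\item Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. \emph{Ann.\ Statist.}, 40:1714--1736.
\item Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item Rogozin, B. A. (1961). An estimate for concentration functions. \emph{Theory Probab.\ Appl.}, 6:94--97.
\item Smirnov, N. V. (1952). Limit distributions for the terms of a variational series. \emph{Amer.\ Math.\ Soc.\ Transl.}, No.\ 67.
\end{list}}

\end{document}
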